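\documentclass[aps,pre,onecolumn,showkeys]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{Optimal order of the decay rate for linear time-invariant rejection of selected harmonics with uncertain delay and gain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A known stable first-order or static plant is driven by a force of period $T=2\pi/\omega$. A finite set of nonconstant harmonics, the highest having number $m$, must be removed from the output, while the infinitely many remaining harmonics must stay undistorted. The output is measured with an unknown constant gain in $[1,\kappa]$ and an unknown constant delay in $[\tau_0,\tau_0+h]$. We consider linear time-invariant controllers whose loop gain is below one at high frequencies. One such controller solves the problem for all these gains and delays if and only if $\delta=2\pi-m\omega h$ is positive. When $h/T$ is bounded away from zero, the best guaranteed exponential decay rate is $\delta^2\kappa^{-\pi/\delta}/(T+\tau_0)$, up to factors that depend only on the rejected set and on the lower bound for $h/T$. This order is attained by a comb filter, a delay line and a rational filter. For $\kappa=1$ and $\tau_0=0$ we also find the exact constant: the best rate is asymptotic to $\delta^2/(8h)$ as $\delta\to0$.
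\end{abstract}

\keywords{Uncertain delay, Internal model principle, Linear time-invariant control, Decay rate, Extremal length}

\maketitle

\section{\label{sec:intro}Introduction}

Periodic disturbances arise in rotating machines, power converters and scanning instruments. Sometimes only a part of the periodic signal is unwanted. In rotational scanning atomic force microscopy~\cite{Ulcinas}, for example, the first harmonic comes from the tilt of the sample, and the other harmonics form the image.

By the internal model principle~\cite{Francis}, a linear time-invariant (LTI) controller removes a harmonic by having a pole at its frequency. Repetitive control~\cite{Hara} does this for all harmonics. Selective versions are also available~\cite{Mattavelli}, including designs based on a model of the plant's delay~\cite{Yuksel}.

Novi\v{c}enko and Vaitekonis~\cite{NV} asked for an LTI controller that removes the first harmonic, preserves all the others, and works with an unknown delay $\tau$ shorter than the period $T=2\pi/\omega$. Their controller is a bank of oscillators with two coupling constants $\alpha$ and $\beta$. For a static plant of known gain, infinitely many oscillators and $\tau=0$, they showed that the closed-loop poles have negative real parts exactly when $\alpha>0$ and $\beta/\omega>-1/4$. For positive delays they found stability numerically up to $\tau=0.15\,T$. They left open the rejection of several harmonics and the treatment of longer delays.

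The limits of LTI control under delay uncertainty are studied in robust control. Middleton and Miller~\cite{MM} showed that a pole at $\ii\Omega$ restricts the delay margin to at most $2\pi/\Omega$, and proved that their bounds are tight in some special cases. Lower bounds on the delay margin were obtained by analytic interpolation~\cite{Qi,RKL}, in Ref.~\cite{RKL} also together with gain and phase margins. These results concern stability and finitely many interpolation conditions. For an uncertain gain alone, the conformal mapping method of Khargonekar and Tannenbaum~\cite{KT} also gives optimal convergence rates of discrete-time algorithms~\cite{Wu}. A related rate bound for algorithms with an internal model is in Ref.~\cite{VanScoy}. Time-varying and adaptive controllers~\cite{MillerDavison,Wang} are not subject to the LTI limits and are not considered here.

In this work, we solve the problem of Ref.~\cite{NV} on every interval $0\le\tau\le h$ with $h<T$, together with both extensions, and determine how fast the transient can be made to decay. The contributions are as follows:
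\begin{itemize}
\item We design one LTI controller that removes prescribed harmonics with numbers from $1$ to $m$ and preserves all the others. It works on any given delay interval of length $h<T/m$ and any given compact interval of positive gains. The condition $h<T/m$ is necessary.
\item For $h/T$ bounded away from zero, we prove that its decay rate is optimal up to a constant factor among LTI controllers with high-frequency loop gain below one. The factor is uniform in the gain range, the shortest delay and the distance from $h$ to $T/m$.
\item For a known gain and delays in $[0,h]$, we find the exact leading term of the optimal rate as $h\to T/m$.
\end{itemize}
The necessity of $h<T/m$ is essentially the bound of Ref.~\cite{MM}, and we prove it by the Nyquist argument described in Ref.~\cite{RKL}. To our knowledge, the rate bounds are new. The design uses Bode's idea of keeping the phase constant over a wide range of gains~\cite{Bode}, and the comb filter of extended delayed feedback~\cite{Socolar}. The upper bound treats robust stability as an omitted-value property, as in Ref.~\cite{KT}, and uses the classical length--area method~\cite{Ahlfors}.

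Section~\ref{sec:prob} states the problem and the results. Section~\ref{sec:design} constructs the controller, and Section~\ref{sec:time} gives its equations in the time domain. Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:known} treats a known gain, and Section~\ref{sec:conc} concludes. Three longer derivations are placed in the appendices.

\section{\label{sec:prob}Problem formulation}

We use the plant of Ref.~\cite{NV} and add an unknown gain to the measurement:
\begin{equation}
\dot x(t)=-\gamma x(t)+f(t)+u(t),\qquad y(t)=k\,x(t-\tau).
\label{plant}
\end{equation}
Here $f$ is continuous and $T$-periodic, $u$ is the control force, and $\gamma\ge\omega$ is known. In the static version of the model, $\dot x$ is replaced by zero. The transfer function from $u$ to $y$ is $P(s)=k\ee^{-\tau s}P_0(s)$, with $P_0=1/(s+\gamma)$ or $P_0=1/\gamma$. All results hold for both versions. The constants $k$ and $\tau$ are known only to satisfy
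\begin{equation}
1\le k\le\kappa,\qquad \tau_0\le\tau\le\tau_0+h,
\label{box}
\end{equation}
where $\kappa\ge1$, $\tau_0\ge0$ and $h>0$.

Let $S$ be a nonempty finite set of positive integers, the numbers of the harmonics to be removed. Put
\begin{equation}
J=S\cup(-S),\qquad m=\max S,\qquad \delta=2\pi-m\omega h .
\end{equation}
The desired output $x_*(t)$ is the periodic response of the uncontrolled plant to $f$, with the harmonics in $S$ deleted. With a controller $C(s)$ from $y$ to $u$, the transfer function from $f$ to $x$ is $P_0/(1-PC)$. We say that $C$ \emph{has rate} $\sigma>0$ if it is meromorphic in $\re s>-\sigma$ and satisfies three conditions:
\begin{itemize}
\item[(C1)] $C$ has a pole at $\ii j\omega$ for $j\in J$, and a zero at $\ii j\omega$ for every other integer $j$.
\item[(C2)] $\limsup\kappa|P_0(s)C(s)|<1$ as $|s|\to\infty$ in $\re s\ge0$.
\item[(C3)] $P(s)C(s)\ne1$ in $\re s>-\sigma$, for all $k$ and $\tau$ in (\ref{box}).
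\end{itemize}
Condition (C1) expresses rejection and preservation, and (C3) locates the closed-loop poles. Condition (C2) is the usual high-frequency requirement. For the first-order plant it holds for every controller that is bounded at infinity in the right half-plane. We denote by $\sigma_*$ the supremum of the rates of all controllers, rational or not.

The controller of Ref.~\cite{NV} cannot cover even half of a period. For $S=\{1\}$, $\omega=k=1$ and $P_0=1/\gamma$, it is given by
\[
\frac1{P_0C}=-\frac{1+\alpha/s+\sum_{j\ge2}H_j}{H_1},\qquad H_j=2\,\frac{\alpha s+\beta}{s^2+j^2}.
\]
This function vanishes at $s=\ii$ and has a pole at $s=2\ii$. At $s=\ii\Omega$ its imaginary part is $\alpha(1-\Omega^2)(\Omega+\beta/\Omega)/[2(\beta^2+\alpha^2\Omega^2)]$. This is negative for $1<\Omega<2$ throughout the stability region $\alpha>0$, $\beta>-1/4$. Hence $1/(P_0C)=\ee^{-\ii\phi}$ for some $\Omega\in(1,2)$ and $\phi\in(0,\pi)$, and the delay $\tau=\phi/\Omega<T/2$ puts a pole on the imaginary axis.

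Our main result describes what general controllers can achieve.

\begin{theorem}\label{th:main}
\emph{(a)} A controller with a positive rate exists if and only if $\delta>0$, that is, $h<T/m$.

\emph{(b)} If $\delta>0$, there is a controller with rate
\begin{equation}
\sigma\ \ge\ c_S\,\frac{\delta^2\kappa^{-\pi/\delta}}{T+\tau_0},
\label{lower}
\end{equation}
where $c_S>0$ depends only on $S$. It consists of the comb filter (\ref{comb_time}), a delay line and a proper real rational filter. It gives $x(t)-x_*(t)=O(\ee^{-\sigma t})$ for all $f$, all initial conditions, and all $k,\tau$ in (\ref{box}).

\emph{(c)} Let $h_0>0$. If $h_0T\le h<T/m$, then
\begin{equation}
\sigma_*\ \le\ A\,\frac{\delta^2\kappa^{-\pi/\delta}}{T+\tau_0},
\label{upper}
\end{equation}
where $A$ depends only on $h_0$. This remains true if (C1) is weakened to the requirement of a pole at $\ii m\omega$.
\end{theorem}

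Thus, for $h\ge h_0T$, preserving infinitely many harmonics costs at most a constant factor in the rate. For a known gain and delays starting at zero, the factor can be identified near the threshold.

\begin{theorem}\label{th:known}
Let $\kappa=1$ and $\tau_0=0$, and fix $S$ and $T$. As $h$ increases to $T/m$,
\begin{equation}
\sigma_*=\big(1+o(1)\big)\frac{\delta^2}{8h}.
\end{equation}
In particular, $\sigma_*T\sim\frac{\pi^2}{2}(1-h/T)^2$ when only the first harmonic is rejected.
\end{theorem}

From now on, we choose the time unit so that $\omega=1$ and $T=2\pi$.

\section{\label{sec:design}Design of the controller}

In this section $0<\delta<2\pi$ and $0<\sigma\le1/8$. We write $\HH=\{\re s\ge-\sigma\}$.

\subsection{The comb filter and a stability test}

For $j\in J$ define
\begin{equation}
z_j=s-\ii j+\sigma,\qquad B_j=\frac{z_j-\sigma}{z_j+\sigma},\qquad B=\prod_{j\in J}B_j .
\end{equation}
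Thus $B_j$ is the Blaschke factor of $\HH$ that vanishes at $\ii j$. With $q=\ee^{-\sigma T}$, the comb filter is
\begin{equation}
N(s)=\frac{q\,(1-\ee^{-Ts})}{(1-q^2\ee^{-Ts})B(s)}=\frac{\sinh\pi s}{B(s)\sinh\pi(s+2\sigma)}.
\label{comb}
\end{equation}
It vanishes at $\ii j$ for all integers $j\notin J$. Moreover,
\begin{equation}
|N|\le1\ \text{ on }\HH,\qquad \log N=O(\sigma)\ \text{ on }|s-\ii j|\le\tfrac14,\quad j\in J,
\label{comb_est}
\end{equation}
with a constant depending only on $S$. For the first estimate, note that $NB=(q-X)/(1-qX)$, where $X=q\ee^{-Ts}$ satisfies $|X|\le1$ on $\HH$. So $|NB|\le1$, and dividing out Blaschke factors preserves this bound. For the second, write $NB/B_j=\chi(s-\ii j)/\chi(s-\ii j+2\sigma)$, where $\chi(z)=\sinh(\pi z)/z$ has no zeros in $|z|<1$. The other factors satisfy $\log B_l=O(\sigma)$ on the disc.

\begin{lemma}\label{lem:test}
Let $d\ge0$. Let $F$ be holomorphic and free of zeros in a neighborhood of $\HH\cup\{\infty\}$, and real on the real axis. Put
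\begin{equation}
\Lambda(s)=k\,\ee^{-(\tau+d)s}N(s)F(s)/B(s).
\end{equation}
Suppose that there are a compact set $D\subset\HH$ and a number $\Lambda_0<1$ such that $\Lambda\ne1$ on $D$ and $|\Lambda|\le\Lambda_0$ on $\HH\setminus D$, for all $k,\tau$ in (\ref{box}). Then there is a strictly proper real rational function $\tilde F$, without poles in $\HH$, such that
\begin{equation}
C(s)=\ee^{-ds}N(s)\,\frac{\tilde F(s)}{P_0(s)B(s)}
\label{controller}
\end{equation}
satisfies (C1), (C2) and $PC\ne1$ on $\HH$ for all these $k,\tau$.
\end{lemma}

\begin{proof}
By compactness, $|\Lambda-1|$ has a positive lower bound on $D$, uniformly in $k$ and $\tau$. The Taylor polynomials of $F$ in the variable $(s+\sigma-1)/(s+\sigma+1)$ have real coefficients and converge uniformly on $\HH$. Multiply one of high degree by $1/[1+\epsilon(s+\sigma)]$ with a small $\epsilon>0$. For any given $\eta>0$, this produces $\tilde F$ with $|\tilde F/F-1|\le\eta$ on $D$ and $|\tilde F/F|\le1+\eta$ on $\HH$. For small $\eta$ we get $PC=\Lambda\tilde F/F\ne1$ on $\HH$. The points $\ii j$, $j\in J$, are poles of $\Lambda$. They therefore lie in $D$, and $\tilde F(\ii j)\neq0$. This gives (C1). Strict properness gives (C2).
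\end{proof}

\subsection{A resonator for one harmonic}

At the frequency $m$, the uncertain delay covers all phases except an interval of length $\delta$. The loop must keep its phase in this interval while its modulus changes by the factor $\kappa$. This suggests a resonator of fractional order $\delta/\pi$. For $0<r\le R$ and $\sigma=\delta r/40$, we use the resonator $1/\Phi(z_j)$, where
\begin{equation}
\Phi(z)=\frac{z-\sigma}{z+\sigma}\left(\frac{z+r}{z+R}\right)^{\delta/\pi}.
\end{equation}
The power is the principal one, holomorphic outside $[-R,-r]$.

\begin{lemma}\label{lem:res}
For $\re z\ge0$,
\begin{subequations}
\begin{align}
|\Phi(z)|&\le(2r/R)^{\delta/\pi} &&\text{if } |z|\le r,\label{res1}\\
|\arg\Phi(z)|&<\frac\delta2-\frac{\delta|z|}{15R} &&\text{if } r\le|z|\le R,\label{res2}\\
|\Phi(z)|&\ge\ee^{-\delta/2} &&\text{if } |z|\ge R.\label{res3}
\end{align}
\end{subequations}
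\end{lemma}

\begin{proof}
The first factor of $\Phi$ has modulus at most one, and $|z+R|\ge R$. This gives (\ref{res1}). For $|z|\ge r$ we have $\sigma/|z|<1/2$, so the logarithm of the first factor has modulus at most $3\sigma/|z|=3\delta r/(40|z|)$. For $|z|\ge R$ we also have $|z+R|\le2|z+r|$. Since $3/40+(\ln2)/\pi<1/2$, we obtain (\ref{res3}).

For $r\le|z|\le R$, the angle $\phi=\arg[(z+r)/(z+R)]$ satisfies
\[
\frac\pi2-|\phi|\ \ge\ \cos\phi\ \ge\ \frac{|z|^2+rR}{|z+r|\,|z+R|}\ \ge\ \frac14\left(\frac{|z|}R+\frac r{|z|}\right).
\]
Multiply by $\delta/\pi$ and add the contribution of the first factor. Both $3/40$ and $1/15$ are less than $1/(4\pi)$, so (\ref{res2}) follows.
\end{proof}

\subsection{The full set of harmonics}

Let $n=\lceil\tau_0/T\rceil$, $d=nT-\tau_0$ and $\Theta=n+1$. The total delay is then $\tau+d=nT+\tau'\le2\pi\Theta$, where $0\le\tau'\le h$. We take
\begin{equation}
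F(s)=\frac{\ee^{-g\delta+p(s)}}{\kappa}\prod_{j\in J}\left(\frac{z_j+R}{z_j+r}\right)^{\delta/\pi},
\qquad\text{so that}\qquad
\Lambda=\frac k\kappa\,\frac{\ee^{-g\delta+p(s)-(nT+\tau')s}\,N(s)}{\prod_{j\in J}\Phi(z_j)} .
\label{F}
\end{equation}
The constant $g$ and the phase correction $p$ are chosen next.

For the moment, let $r\le R\le1/8$ be arbitrary and $\sigma=\delta r/40$. By (\ref{comb_est}), the function $e_j=\log N-\sum_{l\ne j}\log\Phi(z_l)$ is holomorphic and $O(\delta)$ on $|s-\ii j|\le1/4$. Let $p$ be the quotient of a real polynomial of degree less than $2|S|$ by $(s+1)^{2|S|}$, determined by
\[
p(\ii j)=-e_j(\ii j)-\ii\delta/2,\qquad j\in S .
\]
The interpolation nodes are fixed and the data are $O(\delta)$. Hence $|p|\le M_0\delta$ on $\re s\ge-1/4$. The function $p+e_j+\ii\delta/2$ is bounded on the disc and vanishes at its center. By the Schwarz lemma, for $j\in S$ and $|s-\ii j|\le1/4$,
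\begin{equation}
\Lambda=\frac k\kappa\,\frac{\ee^{-g\delta-\ii(\tau'j+\delta/2)+\Delta(s)}}{\Phi(z_j)},\qquad |\Delta(s)|\le M_1\Theta\,|s-\ii j| .
\label{local}
\end{equation}
The constants $M_0$ and $M_1\ge2$ depend only on $S$. We can therefore fix
\begin{equation}
g=M_0+|S|+2,\qquad R=\frac{\delta}{30M_1\Theta},\qquad r=\frac R2\,\ee^{-\pi(g+2)}\kappa^{-\pi/\delta},\qquad \sigma=\frac{\delta r}{40}.
\label{param}
\end{equation}
These values satisfy $\sigma\le r\le R\le1/8$.

We check Lemma~\ref{lem:test} with $D$ equal to the union of the half-discs $\{\re z_j\ge0,\ |z_j|\le R\}$, $j\in J$. By conjugation, it suffices to examine the half-discs with $j\in S$. On them, (\ref{local}) gives
\[
|\Delta|\le\frac{\delta\max(|z_j|,r)}{15R}.
\]
If $|z_j|\le r$, then $|\Phi(z_j)|\le\kappa^{-1}\ee^{-(g+2)\delta}$ by (\ref{res1}), and so $|\Lambda|\ge\ee^{\delta}>1$. If $r\le|z_j|\le R$, then $|\im\Delta-\arg\Phi(z_j)|<\delta/2$ by (\ref{res2}). Since $0\le\tau'j\le2\pi-\delta$, the phase of (\ref{local}) lies strictly between $-2\pi$ and $0$. In both cases $\Lambda\ne1$. On $\HH\setminus D$, we use (\ref{comb_est}), (\ref{res3}) and $2\pi\Theta\sigma\le\delta$ to obtain
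\[
|\Lambda|\le\exp\big[(-g+M_0+1+|S|)\delta\big]=\ee^{-\delta}.
\]
Thus the controller (\ref{controller}) has the rate $\sigma$ given in (\ref{param}). As $\Theta\le2(T+\tau_0)/T$, this rate satisfies (\ref{lower}).

\section{\label{sec:time}Controller's equations in the time domain}

Expand $1/B=1+\sum_{j\in J}n_j/(s-\ii j)$ in partial fractions. The comb filter with input $y$ and output $v$ is the real system
\begin{equation}
v(t)=q^2v(t-T)+q\Big[y(t)-y(t-T)+\sum_{j\in J}n_j\int_0^T\ee^{\ii jt'}y(t-t')\,\dd t'\Big].
\label{comb_time}
\end{equation}
The force $u$ is the output of a minimal realization of the proper rational function $\tilde F/(P_0B)$, driven by $v(t-d)$.

For $y(t)=kx_*(t-\tau)$, the bracket in (\ref{comb_time}) vanishes. The rational filter has poles at $\ii j$, $j\in J$, so one of its free motions cancels the unwanted harmonics of $f$. Hence the closed loop has an exact solution with $x=x_*$ and $v=0$.

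Let $\xi\in\mathbb R^L$ be the deviation from this solution of the joint state of the plant and the rational filter. It satisfies $\dot\xi=\mathbf A\xi+\mathbf b\,v(t-d)$ and $x-x_*=\mathbf c\,\xi$, where $\mathbf c(s-\mathbf A)^{-1}\mathbf b=\tilde F/B$. Eliminating $v$ by (\ref{comb_time}) expresses the derivative of $\xi(t)-q^2\xi(t-T)$ as a bounded linear function of a finite segment of the history of $\xi$. For such a linear autonomous neutral equation, every solution is $O(\ee^{at})$ whenever $a$ exceeds the supremum of the real parts of the characteristic roots~\cite{Henry}. Here the characteristic function is
\[
(1-q^2\ee^{-Ts})^L\,\det(s-\mathbf A)\,[1-P(s)C(s)] .
\]
The first factor vanishes only on $\re s=-2\sigma$. Since $\gamma>\sigma$, the only zeros of the second factor in $\HH$ are the simple zeros $\ii j$, $j\in J$. They are canceled by the poles of $PC$. The third factor has no zeros in $\HH$. Finally, $PC\to0$ at infinity in $\re s\ge-3\sigma/2$, so this larger half-plane contains only finitely many roots. The supremum of the real parts is therefore less than $-\sigma$. This completes the proof of Theorem~\ref{th:main}(b).

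\section{\label{sec:upper}Upper bound on the decay rate}

Let $C$ be any controller that satisfies (C2) and (C3) and has a pole at $\ii m$. Introduce
\[
w=hs,\qquad \varepsilon=h\sigma,\qquad \nu=\tau_0/h,\qquad w_0=\ii(2\pi-\delta),\qquad W(w)=\frac{\ee^{\tau_0s}}{P_0(s)C(s)}.
\]
The function $W$ is meromorphic in $\re w>-\varepsilon$, and $W(w_0)=0$. Condition (C3) becomes
\begin{equation}
W(w)\ne k\,\ee^{-\theta w}\qquad\text{for } 1\le k\le\kappa,\quad 0\le\theta\le1 .
\label{omit}
\end{equation}
By (C2), $|W|>\kappa\,\ee^{\nu\re w}$ for large $|w|$ in $\re w\ge0$. If $|\Omega|\ge2\pi$, the values excluded at $w=\ii\Omega$ contain the whole circle of radius $\kappa$. By continuity,
\begin{equation}
|W(\ii\Omega)|>\kappa\qquad\text{for }|\Omega|\ge2\pi .
\label{ray}
\end{equation}
Since $W(w_0)=0$, this forces $\delta>0$. Together with part (b), it proves Theorem~\ref{th:main}(a).

\subsection{Auxiliary functions}

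Let $V$ stand for either $W$ or $W/\kappa$. By (\ref{omit}), the function
\begin{equation}
G(w)=\int_0^1\frac{w\,\ee^{-\theta w}}{\ee^{-\theta w}-V(w)}\,\dd\theta
\label{G}
\end{equation}
is holomorphic in $\re w>-\varepsilon$. It equals $w$ at the zeros of $V$, and it vanishes at the poles of $V$ and at $w=0$. Integration gives $\ee^G=(1-V)/(\ee^{-w}-V)$. Put
\[
b=\ee^{-w/2},\qquad a_\pm=\frac{1\pm b}2,\qquad E=\ee^{G/2},\qquad Y=\frac{1-E}{1+bE},\qquad Z=\frac{1-bE}{1+E}.
\]
Direct substitution yields the following identities of meromorphic functions:
\begin{equation}
V=\frac{1-b^2E^2}{1-E^2}=\frac ZY,\qquad Z=1-\frac{(1+b)E}{1+E}=a_-+\frac{a_+^2Y}{1-a_-Y},\qquad \frac1Y=1+\frac{(1+b)E}{1-E}.
\label{ident}
\end{equation}
The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:aux}
\emph{(i)} $|\im G|\le2\pi+2|\im w|$.

\emph{(ii)} Wherever $|V|>\max(1,|b|^2)$, we have $G=\Log(1-1/V)-\Log(1-b^2/V)$ and $\re E>0$.

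\emph{(iii)} $|Y(w)|\le\ee^{-\nu\re w}$ for $\re w\ge0$.
\end{lemma}

\subsection{Segments of large and small loop gain}

Assume now that $h\ge h_0T$, so that $\delta\le2\pi(1-h_0)$. We show that every controller has two scales like those of the resonator $\Phi$, and we denote them again by $r$ and $R$.

\begin{lemma}\label{lem:seg}
There are numbers $0<r\le R\le\delta$ with
\begin{equation}
\varepsilon\le A'\delta r,\qquad R\le A'\delta/(1+\nu),
\label{scales}
\end{equation}
where $A'$ depends only on $h_0$, such that $|W|\le1$ on $I_0=w_0+[0,r]$ and $|W|>\kappa$ on a segment $I_1$. This segment is either $w_0+[R,2R]$ or $w_0+\ii[R,2R]$.
\end{lemma}

\begin{proof}
\emph{Step 1: the segment $I_1$.} Take $V=W/\kappa$ and $w=w_0+\lambda$ with $0\le\lambda\le\delta$. Since $b=-\ee^{-(\lambda-\ii\delta)/2}$,
\begin{equation}
|a_\pm|\le1,\qquad |a_+|\le\tfrac14|\lambda-\ii\delta|\le\delta/2,\qquad |a_-|\ge c_0:=\tfrac12\sin\min(\pi h_0,\pi/2).
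\label{apm}
\end{equation}
If $|Y|\le c_0/4$, then (\ref{ident}) gives $|Z|\ge c_0-2|Y|>|Y|$. If $|Y|\le1-2\delta$, it gives $|1-Z|\le\delta/2+\delta/8$, and again $|Z|>|Y|$.

Put $A_1=8/c_0$. One of these two cases occurs whenever $|Y|\le\ee^{-A_1\delta}$. Indeed, if $\ee^{-A_1\delta}>c_0/4$, then $1-\ee^{-A_1\delta}\ge A_1\delta\,\ee^{-A_1\delta}>2\delta$. By Lemma~\ref{lem:aux}(iii), it follows that $|W(w_0+\lambda)|>\kappa$ when $\nu\lambda\ge A_1\delta$.

If $\nu\ge2A_1$, take $R=A_1\delta/\nu$ and the horizontal segment. Otherwise, take $R=\delta$ and the vertical segment, on which (\ref{ray}) applies. In both cases,
\begin{equation}
R\le\delta\le(1+\nu)R\le(1+2A_1)\delta .
\label{Rsize}
\end{equation}

\emph{Step 2: the segment $I_0$ for small $\delta$.} From now on $V=W$. Suppose that $\delta\le\delta_0$, a small absolute constant. On the set $\{\re w>-\varepsilon,\ |w-w_0|<3\delta\}$ we have
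\begin{equation}
|1+b|\le A_2\delta,\qquad |Z|\le1+A_2\delta,
\label{Zbound}
\end{equation}
with an absolute constant $A_2$. The first bound is immediate. For the second, use (\ref{ident}). Where $\re E\ge0$, we have $|1-Z|\le|1+b|$. Where $\re E<0$, we have $|1/Y-1|\le|1+b|$, and also $|W|\le\max(1,|b|^2)$ by Lemma~\ref{lem:aux}(ii). In that case $|Z|=|WY|\le1+O(\delta)$.

Let $\varepsilon'=\min(\varepsilon,R)$. The disc with center $w_0+R$ and radius $R+\varepsilon'$ lies in this set, and $Z(w_0)=0$. The Schwarz--Pick lemma for $Z/(1+A_2\delta)$ gives, for $0\le\lambda\le R$,
\begin{equation}
|1-Z(w_0+\lambda)|+A_2\delta\ \ge\ \frac{\varepsilon'(2R+\varepsilon'-\lambda)}{R\lambda+\varepsilon'(2R+\varepsilon')}\ \ge\ \frac{\varepsilon'}{\lambda+3\varepsilon'} .
\label{Zlow}
\end{equation}
On the other hand, (\ref{ident}) and Lemma~\ref{lem:aux}(iii) give, for $\lambda>0$,
\begin{equation}
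|1-Z(w_0+\lambda)|\le|a_+|+\frac{|a_+|^2}{1-|a_-|\ee^{-\nu\lambda}},\qquad |a_-|\le\frac{1+\ee^{-\lambda/2}}2 .
\label{Zup}
\end{equation}
At $\lambda=R$ we have $|a_-|\ee^{-\nu R}\le\ee^{-(1+\nu)R/8}\le\ee^{-\delta/8}\le1-\delta/16$. Thus $|1-Z(w_0+R)|\le5\delta$. Comparison with (\ref{Zlow}) yields $\varepsilon'\le A_3\delta R$, where $A_3=4(A_2+5)$.

We may assume $\delta_0\le1/(3A_3)$. Then $\varepsilon'<R$, so $\varepsilon=\varepsilon'\le A_3\delta R$. Put $r=\varepsilon/(A_3\delta)\le R$. On $I_0$, (\ref{Zlow}) gives
\[
|1-Z|\ge\frac{A_3\delta}{1+3A_3\delta}-A_2\delta>A_2\delta\ge|1+b| .
\]
This forces $\re E<0$, and hence $|W|\le1$, on $I_0$.

\emph{Step 3: the segment $I_0$ for $\delta>\delta_0$.} We first show that $\varepsilon\le72\pi$. Suppose that $\varepsilon\ge8\pi$. By Lemma~\ref{lem:aux}(i), $G(0)=0$ and the Borel--Carath\'eodory inequality, $|G(w)/w|\le4(2\pi+2\varepsilon)/\varepsilon\le9$ for $|w|\le\varepsilon/2$. So the derivative of $G(w)/w$ has modulus at most $36/\varepsilon$ for $|w|\le2\pi$. But $G(w)/w$ equals $1$ at $w_0$, and it equals $0$ at $2\pi\ii$ by (\ref{ray}) and Lemma~\ref{lem:aux}(ii). Hence $1\le72\pi/\varepsilon$.

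Consequently, $|\im G|$ is bounded by an absolute constant on $|w-w_0|<\varepsilon$. The same inequality gives $G(w)=w_0+O(|w-w_0|/\varepsilon)$ on $|w-w_0|\le\varepsilon/2$. Now $W=(1-\ee^{G-w})/(1-\ee^G)$, and $|1-\ee^{w_0}|$ is bounded below because $\delta_0<\delta\le2\pi(1-h_0)$. Therefore $|W|\le1$ on the disc $|w-w_0|\le r=c_1\varepsilon$, where $c_1>0$ depends only on $h_0$. This disc misses $I_1$, so $r<R$. Also $\varepsilon\le\delta r/(c_1\delta_0)$.
\end{proof}

Between the two segments, $|W|$ grows from $1$ to $\kappa$ while its phase is confined by (\ref{omit}). In Appendix~\ref{app:length} we show that this requires the scales to be far apart.

\begin{lemma}\label{lem:length}
The numbers in Lemma~\ref{lem:seg} satisfy $r\le A''R\,\kappa^{-\pi/\delta}$, with an absolute constant $A''$.
\end{lemma}

Combining this with (\ref{scales}) gives $h\sigma\le A'^2A''\delta^2\kappa^{-\pi/\delta}/(1+\nu)$. Since $h(1+\nu)=h+\tau_0\ge h_0(T+\tau_0)$, Theorem~\ref{th:main}(c) follows.

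\section{\label{sec:known}The case of a known gain}

Let $\kappa=1$, $\tau_0=0$ and $\delta\to0$. In the proof of Lemma~\ref{lem:seg} we then have $\nu=0$, $R=\delta$ and $\varepsilon=\varepsilon'=O(\delta^2)$. Compare (\ref{Zlow}) and (\ref{Zup}) at $\lambda=\delta^{3/2}$. At this point $|a_+|\le(1+o(1))\delta/4$ by (\ref{apm}), and $1-|a_-|\ge(1+o(1))\lambda/4$. Hence, uniformly over all controllers,
\[
\big(2+o(1)\big)\frac\varepsilon\lambda\le\big(1+o(1)\big)\frac{\delta^2}{4\lambda}+O(\delta).
\]
This gives $h\sigma_*\le(1+o(1))\delta^2/8$. In Appendix~\ref{app:known} we construct a controller of the form (\ref{controller}) with $h\sigma=\mu\delta^2$, for every $\mu\in(0,1/8)$ and all sufficiently small $\delta$. The two bounds prove Theorem~\ref{th:known}.

\section{\label{sec:conc}Conclusions}

Within the class (C1)--(C3), selected harmonics can be rejected exactly when the delay interval is shorter than the period of the highest rejected harmonic. The gain range and the shortest delay affect only the speed. For $h\ge h_0T$, the best rate has order $\delta^2\kappa^{-\pi/\delta}/(T+\tau_0)$. With a known gain it vanishes quadratically at the threshold, whereas any fixed gain uncertainty makes it exponentially small in $1/\delta$.

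Several questions remain. The constants in Theorem~\ref{th:main} are far from optimized, and the exact constant was found only for $\kappa=1$ and $\tau_0=0$. The upper bound is not uniform as $h/T\to0$. We have not estimated the order of the rational filter or the amplification of noise, and both would matter in an experiment.

\appendix

\section{\label{app:aux}Proof of Lemma~\ref{lem:aux}}

(i) We may assume that $w\ne0$ and that $V$ is finite. Then $-\im G$ is the change of $\arg(\ee^{-\theta w}-V)$ over $0\le\theta\le1$. The tangent of the curve $\ee^{-\theta w}$ turns uniformly through the angle $|\im w|$. Divide $[0,1]$ into $\lfloor|\im w|/\pi\rfloor+1$ equal parts. On each part the tangent turns by less than $\pi$, so that piece of the curve projects injectively onto a line. The piece therefore misses some ray issuing from $V$, and it contributes less than $2\pi$ in absolute value.

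(ii) Here $|\ee^{-\theta w}/V|<1$ for all $\theta\in[0,1]$, so $-\Log(1-\ee^{-\theta w}/V)$ is a primitive of the integrand in (\ref{G}). Each of the two logarithms has imaginary part in $(-\pi/2,\pi/2)$. Thus $|\im G|<\pi$ and $\re E>0$.

(iii) Fix $w=\ii\Omega$ with $\Omega\notin2\pi\mathbb Z$. Through (\ref{G}), regard $Q=E\ee^{-\ii\Omega/4}$ as a continuous function of the value $V$, defined on the Riemann sphere outside the arc $K=\{\ee^{-\ii\theta\Omega}:0\le\theta\le1\}$. Its square is the M\"obius function
\[
Q^2=\ee^{-\ii\Omega/2}\frac{1-V}{\ee^{-\ii\Omega}-V},\qquad Q^2\big|_{V=\ee^{-\ii\phi}}=-\frac{\sin(\phi/2)}{\sin[(\Omega-\phi)/2]} .
\]
This function maps $K$ onto $[-\infty,0]$ if $|\Omega|<2\pi$, and onto the extended real line if $|\Omega|>2\pi$. Hence $\re Q\ne0$ outside $K$.

The actual value $V(\ii\Omega)$ lies in the component of the complement of $K$ that contains $\infty$. For $|\Omega|<2\pi$ there is only one component, and for $|\Omega|>2\pi$ we use (\ref{ray}). At $V=\infty$ we have $\re Q=\cos(\Omega/4)$. Consequently,
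\[
|1+bE|^2-|1-E|^2=4\cos(\Omega/4)\re Q>0 .
\]
So the meromorphic function $Y$ satisfies $|Y|\le1$ on the whole imaginary axis.

Next, $Y$ has no poles in $\re w>0$. If $bE=-1$ there, then $|E|>1$, so $V$ is finite. The relation $V(1-E^2)=1-b^2E^2$ then gives $V=0$. But this implies $G=w$ and $bE=1$, a contradiction.

For large $|w|$ in $\re w\ge0$ we have $|V|>\ee^{\nu\re w}$. By (ii), $\re E>0$ there, so $|Z|\le2$ and $|Y|=|Z/V|\le2\ee^{-\nu\re w}$. Thus $\ee^{\nu w}Y$ is bounded and holomorphic in the right half-plane, with modulus at most one on its boundary. The Phragm\'en--Lindel\"of principle proves (iii).

\section{\label{app:length}Proof of Lemma~\ref{lem:length}}

If $\ln\kappa\le2R$, then $\kappa^{\pi/\delta}\le\ee^{2\pi}$, and the claim follows from $r\le R$. Assume that $\ln\kappa>2R$.

Put $z=w-w_0$. In the coordinate $\log z$, the half-annulus $\{\re z\ge0,\ r/2\le|z|\le2R\}$ is a rectangle $\mathcal R$ of height $\pi$. Lengths, areas and gradients below refer to this coordinate. The part of $I_0$ in $\mathcal R$ joins the left side to the line $|z|=r$. The segment $I_1$ joins the line $|z|=R$ to the right side.

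Let $U=\ln|W|$. For almost every $\ell\in(0,\ln\kappa-2R)$, the set $\{U=\ell\}\cap\mathcal R$ is a finite union of disjoint smooth curves on which $\nabla U\ne0$. This set separates $I_0$ from $I_1$ in $\mathcal R$. Since $\mathcal R$ is simply connected, one of its components $\Gamma$ already separates them. Put $\varrho=\max_\Gamma|z|\le2R$.

\emph{The flux through $\Gamma$.} On $\Gamma$ we have $0\le\re w\le2R$, so $k=\ee^{\ell+\theta\re w}$ lies in $[1,\kappa]$ for every $\theta\in[0,1]$. By (\ref{omit}), $\arg W\ne-\theta\im w$ modulo $2\pi$. Also $\im w\ge2\pi-\delta-\varrho$. Thus, along all of $\Gamma$, $\arg W$ avoids the fixed interval $[-\max(0,2\pi-\delta-\varrho),0]$ modulo $2\pi$. By the Cauchy--Riemann equations, $\arg W$ is strictly monotone along $\Gamma$, with derivative of modulus $|\nabla U|$. Using $R\le\delta$, we obtain
\begin{equation}
\int_\Gamma|\nabla U|\le\delta+\varrho\le\delta\,(1+\varrho/R).
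\label{flux}
\end{equation}

\emph{The length of $\Gamma$.} For the weight $\rho=1+\ee^{3\pi}(r/|z|+|z|/R)$, we claim that
\begin{equation}
\int_\Gamma\rho\ \ge\ \pi\,(1+\varrho/R).
\label{len}
\end{equation}
The right-hand side is at most $3\pi$. The middle part $r\le|z|\le R$ of $\mathcal R$ is connected and meets both segments, so $\Gamma$ meets it. If $\Gamma$ also meets the left or the right side, it crosses an end strip of width $\ln2$ on which $\rho\ge\ee^{3\pi}$, and (\ref{len}) holds.

Otherwise, $\Gamma$ meets both horizontal sides. Indeed, a horizontal side that it missed would connect the segments through the two vertical sides. So its length is at least $\pi$. If the length is at least $3\pi$, then (\ref{len}) is clear. If it is smaller, then $|z|\ge\varrho\,\ee^{-3\pi}$ on $\Gamma$. Hence $\rho\ge1+\varrho/R$ on $\Gamma$, and (\ref{len}) holds again.

\emph{The area.} By (\ref{flux}), (\ref{len}) and the Cauchy--Schwarz inequality, $\int_\Gamma\rho^2/|\nabla U|\ge\pi^2/\delta$. The coarea formula gives
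\[
\iint_{\mathcal R}\rho^2\ \ge\ \frac{\pi^2}\delta(\ln\kappa-2R)\ \ge\ \frac{\pi^2}\delta\ln\kappa-2\pi^2 .
\]
The functions $r/|z|$ and $|z|/R$ are at most $2$ on $\mathcal R$, and each has integral at most $2\pi$. Thus the left-hand side is $\pi\ln(R/r)+O(1)$, with an absolute constant. We conclude that $\ln(R/r)\ge(\pi/\delta)\ln\kappa-O(1)$.

\section{\label{app:known}An asymptotically optimal controller for a known gain}

Fix $\mu\in(0,1/8)$ and put $\Omega_+=\sqrt{2\mu}<1/2$. Choose $\varphi>0$ with $2\Omega_+<1-\varphi$, and choose $\Omega_-<-2\mu m/\varphi$. Define
\[
\psi(\zeta)=1+\frac{c}{\zeta+1},\qquad c=(\Omega_+-\ii)(\Omega_--\ii),\qquad\text{so that}\qquad \re\psi(\ii\Omega)=\frac{(\Omega-\Omega_+)(\Omega-\Omega_-)}{1+\Omega^2}.
\]

\emph{The limiting equations.} We claim that for small $\eta>0$, no $\zeta\ne0$ with $\re\zeta\ge0$ satisfies either of the conditions
\begin{subequations}
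\begin{align}
2\mu/\zeta-\eta\psi(\zeta)&\in\ii[\varphi/m,\infty),\label{lim1}\\
\zeta-2\mu/\zeta+\eta\psi(\zeta)&\in\ii[1-\varphi,\infty).\label{lim2}
\end{align}
\end{subequations}
Otherwise, take a sequence of solutions with $\eta\to0$ that converges on the Riemann sphere. Note that $\psi$ is bounded in $\re\zeta\ge0$.

For (\ref{lim1}), the limit is $\ii\Omega$ with $-2\mu m/\varphi\le\Omega\le0$. There $\re\psi<0$, so the left-hand side eventually has a positive real part. This is impossible.

For (\ref{lim2}), the limit is $0$, $\infty$, or a point $\ii\Omega$ with $\Omega>0$ and $\Omega+2\mu/\Omega\ge1-\varphi>2\Omega_+$. In particular, its modulus is not $\Omega_+$. We have $\re(\zeta-2\mu/\zeta)=(1-\Omega_+^2/|\zeta|^2)\re\zeta$. If the modulus of the limit is less than $\Omega_+$, this quantity is eventually nonpositive and $\re\psi<0$. If the modulus is greater, the quantity is eventually nonnegative and $\re\psi>0$. Both alternatives contradict (\ref{lim2}). This proves the claim, and we fix such an $\eta$.

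\emph{The controller.} Put $\sigma=\mu\delta^2/h$, $d=\varphi\delta/m$ and $\zeta_j=hz_j/\delta$, so that $B_j=(\zeta_j-\mu\delta)/(\zeta_j+\mu\delta)$. We apply Lemma~\ref{lem:test} to
\[
F=\ee^{-\eta\delta\Psi},\qquad \Psi=1+\sum_{j\in S}\left(\frac c{\zeta_j+1}+\frac{\bar c}{\zeta_{-j}+1}\right).
\]
Let $D$ be the union of the half-discs $\{\re\zeta_j\ge0,\ |\zeta_j|\le M\}$, $j\in J$. Fix $M$, independently of $\delta$, so large that $\re\Psi\ge1/2$ and $|\log B|\le\eta\delta/4$ on $\HH\setminus D$. On that set,
\[
\ln|\Lambda|\le(h+d)\sigma-\eta\delta/4,
\]
which is a negative constant for each small $\delta$.

By conjugation, it remains to treat the half-disc of a number $j\in S$. Write $\zeta=\zeta_j$. There $\Psi=\psi(\zeta)+O(\delta)$, and (\ref{comb_est}) gives, uniformly for $0\le\tau\le h$,
\begin{equation}
\Lambda=\frac1{B_j}\exp\Big\{-\ii\tau j-\delta\Big[\frac\tau h\zeta+\frac{\ii\varphi j}m+\eta\psi(\zeta)\Big]+O(\delta^2)\Big\}.
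\label{loc2}
\end{equation}
Choose $\zeta_*\in(0,\Omega_+)$ so that $\re\psi<0$ on $|\zeta|\le\zeta_*$. For such $\zeta$ and small $\delta$,
\[
\ln\frac1{|B_j|}\ge\frac{1-|B_j|^2}2=\frac{2\mu\delta\re\zeta}{|\zeta+\mu\delta|^2}\ge\delta\re\zeta ,
\]
and hence $|\Lambda|>1$.

Finally, suppose that $\Lambda=1$ at points with $\zeta_*\le|\zeta|\le M$, along a sequence $\delta\to0$. There $\log B_j=-2\mu\delta/\zeta+O(\delta^3)$. So (\ref{loc2}) gives, for some integer $l$,
\[
\frac{2\mu}\zeta-\frac\tau h\zeta-\frac{\ii\varphi j}m-\eta\psi(\zeta)+O(\delta)=\ii\,\frac{\tau j-2\pi l}\delta .
\]
The left-hand side is bounded, and $0\le\tau j\le(2\pi-\delta)j/m$. After passing to a subsequence, $\zeta$ converges and one of two cases holds. In the first, $l=0$ and $\tau\to0$, and the limit of $\zeta$ satisfies (\ref{lim1}). In the second, $l=1$, $j=m$, $\tau/h\to1$ and $(\tau m-2\pi)/\delta\le-1$, and the limit satisfies (\ref{lim2}). Both cases have been excluded. Thus Lemma~\ref{lem:test} applies for all small $\delta$ and gives a controller with rate $\mu\delta^2/h$.

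\end{document}
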